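# Chebyshev rational approximation under interval uncertainty: one pole makes the range hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value range of a generalized linear fractional program with independent interval coefficients can be computed from at most four ordinary programs. Discrete Chebyshev rational approximation is a standard application, but there each measured value occupies two coefficients. We determine how far efficient computation of the exact range extends to this problem, with exact nodes, interval values and denominators positive at the nodes. The worst-case error is NP-hard to compute for every fixed denominator degree $n\ge1$, the numerator degree being part of the input. If $n$ is part of the input too, it is NP-hard even to decide whether this error is positive. The threshold is sharp: for $n=0$, and more generally for Haar systems, we compute the worst-case error in polynomial time. The same threshold holds for the maximal tolerance of the measurements under a prescribed upper bound on the error.

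## 1 Introduction

When a function is known only through interval measurements, the error of its best approximation is uncertain as well. The largest possible value of this error tells us whether a class of models is adequate whatever the true data are.

Hladík [6] studied the generalized linear fractional program

$$\inf\ \lambda\quad\text{subject to}\quad Ax\le\lambda Bx,\ Cx\le c,\ x\ge0,\tag{1}$$

whose coefficients vary independently in intervals. He obtained the exact range of optimal values from at most four real programs, and admissible tolerances from two. Among the applications he names discrete Chebyshev rational approximation. There each measurement appears in just two entries of $A$, with opposite signs. Because of this dependence his method gives only an enclosure, and we ask whether it can be improved to an exact method.

Some dependencies in single-ratio programs were treated in [10], and the worst optimal value of a linear program with interval equations is known to be NP-hard [2]. The closest work is that of Hladík and Černý [7]. They consider extreme optimal residuals in linear regression with interval data, in the Chebyshev norm among others. They prove NP-hardness in general and identify some polynomial cases. A related hard problem is zonotope containment [8]. These hardness results allow arbitrary matrices, whereas in univariate approximation the matrix is dictated by the nodes. To our knowledge, the complexity of the univariate problem has not been determined.

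We show that the degree of the denominator decides the question. A single pole makes the worst-case error NP-hard (Theorem 1). With arbitrarily many poles it cannot be approximated within any factor in polynomial time unless P = NP (Theorem 2). Without poles it is computable in polynomial time (Theorem 3), although the same problem for an arbitrary linear model is NP-hard. Section 5 carries the threshold over to tolerances.

## 2 Range of approximation errors

Let $t_1<\dots<t_N$ be nodes and let $0\le m,n<N$. For $y\in\mathbb R^N$ put

$$f(y):=\inf\ \lambda\quad\text{subject to}\quad |p(t_i)-y_iq(t_i)|\le\lambda q(t_i),\ \ q(t_i)\ge1\quad(i=1,\dots,N),\tag{2}$$

where $p,q$ are real polynomials with $\deg p\le m$ and $\deg q\le n$. This is the error of best approximation of *type* $(m,n)$. Positivity of $q$ is required at the nodes only.

The vector $y$ varies in a box $\boldsymbol y=[\underline y,\overline y]$ with midpoint $y^c$ and radius $r$. Each $y\in\boldsymbol y$ is an *instance*. All input numbers are rational and written in binary. We want to compute

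$$\underline f:=\inf_{y\in\boldsymbol y}f(y),\qquad \overline f:=\sup_{y\in\boldsymbol y}f(y).$$

Problem (2) takes the form (1) if we add variables for the values $q(t_i)$ and write the coefficients of $p,q$ as differences of nonnegative variables. Then $y_i$ and $-y_i$ are two entries of $A$. If they are allowed to vary independently, [6, Theorem 1] returns the enclosure $[f^-,f^+]$, where

$$f^\pm:=\inf_{p,q}\ \max_i\big(|y_i^c-p(t_i)/q(t_i)|\pm r_i\big).$$

The following elementary statement locates the loss.

**Proposition 1.** *We have $\underline f=\max(f^-,0)$ and $f^+=\max(\overline f,\max_i r_i)$.*

*Proof.* The first formula follows by exchanging the two infima. In the second, the inequality "$\ge$" is clear.

Let $\max_i r_i\le\lambda<f^+$. Then the system

$$p(t_i)-(\overline y_i-\lambda)q(t_i)\ge0,\qquad(\underline y_i+\lambda)q(t_i)-p(t_i)\ge0,\qquad q(t_i)\ge1$$

is infeasible. By Farkas' lemma, its left-hand sides combine to the zero form with multipliers $\alpha_i,\beta_i,\gamma_i\ge0$, where $\gamma\ne0$. The first two left-hand sides add up to $2(\lambda-r_i)q(t_i)$, so after increasing $\gamma_i$ we may assume $\alpha_i\beta_i=0$.

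Put $y_i:=\overline y_i$ if $\alpha_i>0$, and $y_i:=\underline y_i$ otherwise. The same multipliers show that (2) is infeasible for this $y$ and $\lambda$. Hence $\overline f\ge\lambda$. □

Thus the method of [6] determines $\underline f$, and it determines $\overline f$ whenever $f^+>\max_i r_i$. In the remaining case its upper bound is merely the largest radius. All the difficulty lies in that case.

## 3 Nonconstant denominators

We call the inequalities $|p(t_i)-y_iq(t_i)|\le\lambda q(t_i)$, $q(t_i)\ge0$ the *homogeneous system* of $y$ at level $\lambda$. If its only solution is $p=q=0$, then $f(y)\ge\lambda$. This property survives small perturbations.

**Lemma 1.** *There is a polynomial $\pi$ with the following property. Let $M$ be a rational matrix of bit size $\ell$ such that $Mv\ge0$ implies $v=0$. Then the same implication holds for every matrix whose entries differ from those of $M$ by at most $2^{-\pi(\ell)}$.*

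*Proof.* The number $\min_{\|v\|_\infty=1}\max_i(-Mv)_i$ is positive. It is the optimal value of a linear program over a facet of the unit cube, so it is at least $2^{-\operatorname{poly}(\ell)}$. A perturbation of the stated size leaves it positive. □

We reduce from the NP-complete problem PARTITION [4]. Given positive integers $a_1,\dots,a_k$, $k\ge2$, it asks whether $S_\sigma:=\sum_j\sigma_ja_j$ vanishes for some $\sigma\in\{\pm1\}^k$. Let $L$ be the size of this input. Define the numbers

$$a:=\sum_ja_j,\qquad m:=2k-2,\qquad K:=8ka^2,$$

$$\beta:=\frac{(k!)^2}{2K},\qquad\Lambda:=3a(k+1)^{2k},\qquad\varepsilon:=\frac1{aK(2k+2)^{4k}},$$

and the polynomials

$$\Omega(t):=\prod_{j=1}^k(t-j)^2,\qquad h_j(t):=\frac{t\,\Omega(t)}{(t-j)^2},\qquad g:=\Omega+\sum_ja_jh_j,\qquad P(t):=-Kt^m.$$

On $[0,k+1]$ we have $h_j\ge0$ and $0\le 2g\le\Lambda$. Moreover, $g(j)=a_jh_j(j)\ge1$.

Our *basic problem* has type $(m,1)$ and the following $3k+1$ nodes, where $j=1,\dots,k$.

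| node $t$ | datum |
|---|---|
| $0$ | $-\beta-\Lambda$ |
| $j-\varepsilon$ | $P(t)-g(t)+\Lambda$ |
| $j$ | the interval $[P(t)-g(t)-\Lambda,\ P(t)+g(t)+\Lambda]$ |
| $j+\varepsilon$ | $P(t)+g(t)-\Lambda$ |

We write $y(t)$ for the value of an instance at the node $t$. Let $y^\sigma$ be the instance with $y^\sigma(j)=P(j)+\sigma_j(g(j)+\Lambda)$.

**Lemma 2.** *Let $\sigma\in\{\pm1\}^k$.*

1. *(Unbalanced signs) If $S_\sigma\ne0$, there is $R_\sigma=p_\sigma/q_\sigma$ of type $(m,1)$, with coefficients of size polynomial in $L$, such that $q_\sigma\ge\frac12$ on $[-1,k+1]$ and $R_\sigma(j)=P(j)+\sigma_jg(j)$ for all $j$. Its error is at most $\Lambda$ for every instance satisfying $\sigma_j(y(j)-P(j))\ge0$ for all $j$.*
2. *(Balanced signs) If $S_\sigma=0$, the homogeneous system of $y^\sigma$ at level $\Lambda$ has only the zero solution.*

*Proof.* Write $S=S_\sigma$, and put

$$B_\sigma:=P+\sum_j\sigma_ja_jh_j,\qquad K_\sigma:=K-2\sum_jj\sigma_ja_j\in[K/2,2K].$$

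The leading terms are

$$B_\sigma=St^{m+1}-\big(K_\sigma+k(k+1)S\big)t^m+\cdots,\qquad\Omega=t^{m+2}-k(k+1)t^{m+1}+\cdots.\tag{3}$$

1\. (Unbalanced signs) Put

$$\kappa:=S^2/K_\sigma,\qquad q_\sigma(t):=1+St/K_\sigma,\qquad p_\sigma:=q_\sigma B_\sigma-\kappa\Omega.$$

By (3), the coefficients of $t^{m+2}$ and $t^{m+1}$ in $p_\sigma$ vanish. Since $1\le|S|\le a$, we have $\frac1{2K}\le\kappa\le\frac12$, and $q_\sigma\ge\frac12$ on $[-1,k+1]$. Now

$$R_\sigma-P=\sum_j\sigma_ja_jh_j-\frac{\kappa}{q_\sigma}\,\Omega.$$

Hence $R_\sigma(j)=P(j)+\sigma_jg(j)$, and $|R_\sigma-P|\le g$ on $[0,k+1]$. The latter bounds the error at the nodes $j\pm\varepsilon$ by $\Lambda$.

At the node $j$ we have $y(j)=P(j)+\sigma_ju$ with $0\le u\le g(j)+\Lambda$, so the error is $|u-g(j)|\le\Lambda$. Finally, $R_\sigma(0)=-\kappa\,(k!)^2\in[-\Lambda,-\beta]$, which settles the node $0$.

2\. (Balanced signs) Let $p$ and $q=q_0+q_1t$ solve the system. We use a quadratic form in $q$ of the kind that occurs in the rational Remez algorithm; see [3].

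Put $o_j:=j+\sigma_j\varepsilon$ and $T:=\{0\}\cup\bigcup_j\{j,o_j\}$. For $t\in T$ let $w(t):=\prod_{s\in T\setminus\{t\}}(t-s)^{-1}$. Since $|T|=2k+1$, the divided difference $\sum_{t\in T}w(t)F(t)$ is the coefficient of $t^{2k}$ for every polynomial $F$ of degree at most $2k$. The weight $w$ is positive at $0$ and at the right point of each pair $\{j,o_j\}$, and negative at the left point.

Define $b(0):=-\beta$, and $b:=P+\sigma_jg$ on $\{j,o_j\}$. The system gives $p\le bq$ at $0$ and at the right points, and $p\ge bq$ at the left points. Thus $w\cdot(bq-p)\ge0$ on $T$. Multiply by $q\ge0$ and sum. Since $\deg pq<2k$, we get

$$\sum_{t\in T}w(t)b(t)q(t)^2\ge0.$$

As $S=0$, the polynomial $B_\sigma$ has degree $2k-2$ and leading coefficient $-K_\sigma$. The difference $b-B_\sigma$ equals $-\beta$ at $0$ and vanishes at every $j$. Therefore

$$K_\sigma q_1^2+\beta w(0)q_0^2\le\sum_jw(o_j)\,(b-B_\sigma)(o_j)\,q(o_j)^2.\tag{4}$$

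We have $w(0)\ge2^{-k}(k!)^{-2}$, so the left side is at least $2^{-k-1}K^{-1}(q_0^2+q_1^2)$.

At $o_j$ we have $b-B_\sigma=\sigma_j\Omega+\sum_{l\ne j}(\sigma_j-\sigma_l)a_lh_l$, and every term contains the factor $(o_j-j)^2=\varepsilon^2$. Hence

$$|(b-B_\sigma)(o_j)|\le3a\varepsilon^2(k+1)^{2k-2}.$$

Also $|w(o_j)|\le2^{2k-1}/\varepsilon$ and $q(o_j)^2\le(k+1)^2(q_0^2+q_1^2)$. So the right side of (4) is at most

$$\tfrac32ka\varepsilon(2k+2)^{2k}(q_0^2+q_1^2)=\frac{3k}{2K(2k+2)^{2k}}\,(q_0^2+q_1^2).$$

Since $(2k+2)^{2k}>3k2^k$, inequality (4) forces $q=0$. Then $p$ vanishes at $3k+1>m$ nodes, so $p=0$. □

From now on, a *small* number is $2^{-\pi(L)}$ for a sufficiently large fixed polynomial $\pi$. By Lemma 1 we can fix a small $\eta\le\frac1{10}$ such that part 2 of Lemma 2 holds at level $\Lambda+\eta$ as well. Another small number $\zeta$ will be chosen last. The symbol $O(\zeta)$ stands for a quantity, or a linear form with coefficients, bounded by $2^{\operatorname{poly}(L)}\zeta$ uniformly in $\sigma$ and in the instance.

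**Theorem 1.** *Fix $n\ge1$. Given nodes, interval data, a numerator degree and a rational number $F$, it is NP-hard to decide whether $\overline f>F$.*

*Proof.* We take $F:=\Lambda+\eta/2$.

1\. (One pole) Use the basic problem. If $S_\sigma=0$ for some $\sigma$, then $\overline f\ge f(y^\sigma)\ge\Lambda+\eta$. Otherwise part 1 of Lemma 2 covers every instance, and $\overline f\le\Lambda$.

2\. (More poles) We add nodes that use up the other $n-1$ poles. Choose an integer $H>2(\Lambda+\eta)$ of polynomial size such that $|p_\sigma|\le H/4$ on $[-1,0]$ for all unbalanced $\sigma$. For $l=1,\dots,n-1$ put $\tau_l:=-l/n$, and add the nodes

$$\tau_l+(-1)^{l-1}s\zeta\qquad(s=1,2)$$

with exact data $2H$ for $s=1$ and $H$ for $s=2$. The polynomial $\Pi(t):=\prod_l(t-\tau_l)$ is positive at all nodes. We use the type $(m+n-1,n)$.

Every numerator can be written uniquely as

$$p=\Pi\cdot\Big(\tilde p+\sum_l\frac{(-1)^{l-1}\zeta\alpha_l}{t-\tau_l}\Big),\qquad\deg\tilde p\le m.$$

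Write $q$ in the same way with $\deg\tilde q\le1$ and coefficients $\alpha_l'$. At an old node $t$, the value of $p/\Pi$ is $\tilde p(t)+O(\zeta)$. At a new node it is $\tilde p(\tau_l)+\alpha_l/s+O(\zeta)$. The same holds for $q$. Divide each constraint by $\Pi$ and drop the $O(\zeta)$ terms. The resulting *limit system* does not depend on $\zeta$.

Suppose that $S_\sigma=0$, and consider the homogeneous limit system of $y^\sigma$ at level $\Lambda+\eta$. The old nodes force $\tilde p=\tilde q=0$. The new nodes then give

$$|\alpha_l-2H\alpha_l'|\le(\Lambda+\eta)\alpha_l',\qquad|\alpha_l-H\alpha_l'|\le(\Lambda+\eta)\alpha_l',$$

so $\alpha_l=\alpha_l'=0$. By Lemma 1, the true system has only the zero solution for small $\zeta$. Hence $\overline f\ge\Lambda+\eta$.

Suppose now that there is no partition. Given an instance, take $(\tilde p,\tilde q)=(p_\sigma,q_\sigma)$ from Lemma 2 and put

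$$\alpha_l':=-\tilde p(\tau_l)/H,\qquad\alpha_l:=2H\tilde q(\tau_l)-3\tilde p(\tau_l).$$

In the limit system the new data are matched exactly, the old errors are at most $\Lambda$, and all denominators are at least $\frac14$. For small $\zeta$ the true denominators are therefore positive, and the true error is at most $\Lambda+O(\zeta)\le F$. □

To exclude approximation algorithms, we replace each error bound by interpolation conditions. The next lemma shows how four interpolated values and positivity of the denominator confine a ratio to an interval.

**Lemma 3.** *Let $u\in[\frac4{27},\frac47]$, and put*

$$(s_1,\dots,s_4):=(-2,-1,1,2),\qquad(Y_1,\dots,Y_4):=(u,3,-\tfrac13,0),\qquad J(u):=\Big[\frac u{4-u},\frac{3u}{4+3u}\Big].$$

*For all reals $\hat p,\hat q$ there is exactly one pair of polynomials $p=\hat ps^2+\cdots$, $q=\hat qs^2+\cdots$ of degree at most two with $p(s_i)=Y_iq(s_i)$ for all $i$. Moreover:*

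1. *If all $q(s_i)\ge0$, then either $p=q=0$, or $\hat q>0$ and $\hat p/\hat q\in J(u)$.*
2. *If $\hat q\ge\frac12$ and $\hat p/\hat q$ lies in $J(u)$ at distance at least $e$ from its ends, then all $q(s_i)\ge e/26$.*

*Proof.* Numbers $v_1,\dots,v_4$ are the values of a quadratic at the points $s_i$ if and only if $-v_1+2v_2-2v_3+v_4=0$. Its coefficient of $s^2$ is then $(v_1-v_2-v_3+v_4)/6$. Apply this to $v_i=q(s_i)$ and to $Y_iv_i$. The solutions are parametrized by $v_2,v_3$, with

$$v_1=\frac{6v_2+\frac23v_3}u,\qquad v_4=v_1-2v_2+2v_3,\qquad6\hat p=3v_2+v_3,\qquad6\hat q=c_2v_2+c_3v_3.$$

Here $c_2=12/u-3$ and $c_3=4/(3u)+1$ lie in $[1,78]$. The numbers $3/c_2<1/c_3$ are the ends of $J(u)$. In particular, $(\hat p,\hat q)$ determines $(v_2,v_3)$ uniquely.

For $\hat q>0$, the ratio $\hat p/\hat q$ is the affine combination of these ends with weights $c_2v_2/(6\hat q)$ and $c_3v_3/(6\hat q)$. This gives part 1. In part 2 both weights are at least $e$, because $J(u)$ has length less than one. So $v_2,v_3\ge e/26$, and $v_1,v_4\ge v_2$. □

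Both ends of $J(u)$ increase with $u$, and

$$J(\tfrac4{27})=[\tfrac1{26},\tfrac1{10}],\qquad J(\tfrac13)=[\tfrac1{11},\tfrac15],\qquad J(\tfrac47)=[\tfrac16,\tfrac3{10}].\tag{5}$$

Applying an increasing affine map to the values $Y_i$ applies the same map to $p/q$ and to $J(u)$.

**Theorem 2.** *If both degrees are part of the input, it is NP-hard to decide whether $\overline f>0$. Consequently, unless P = NP, no polynomial-time algorithm approximates $\overline f$ within any finite factor.*

*Proof.* Replace each node $z$ of the basic problem by the four nodes $z+s_i\zeta$ with data $\varphi_z(Y_i)$. The parameter $u=u_z$ and the increasing affine map $\varphi_z$ are chosen as follows.

- If $z$ has an exact datum, then $u_z=\frac13$, and $\varphi_z$ maps $J(\frac13)$ onto $[y(z)-\Lambda-\eta,\ y(z)+\Lambda+\eta]$.
- If $z=j$, then $u_j$ varies in $[\frac4{27},\frac47]$, and $\varphi_j(\frac1{10})=P(j)-g(j)+\eta$, $\ \varphi_j(\frac16)=P(j)+g(j)-\eta$.

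Only $Y_1$ depends on $u$, so the new data form a box. Put $\Pi(t):=\prod_z(t-z)^2$, which is positive at the new nodes. We use the type $(m+\deg\Pi,\ 1+\deg\Pi)$.

Every numerator can be written uniquely as

$$p=\Pi\cdot\Big(\tilde p+\sum_z\Big(\frac{\zeta\alpha_z}{t-z}+\frac{\zeta^2\gamma_z}{(t-z)^2}\Big)\Big),\qquad\deg\tilde p\le m.$$

At the node $z+s_i\zeta$ we have $s_i^2\,p/\Pi=p_z(s_i)+O(\zeta)$, where $p_z(s):=\tilde p(z)s^2+\alpha_zs+\gamma_z$. Define $\tilde q$, of degree at most one, and $q_z$ in the same way. After scaling, the homogeneous system at level zero differs by $O(\zeta)$ from the limit system

$$p_z(s_i)=\varphi_z(Y_i)\,q_z(s_i),\qquad q_z(s_i)\ge0\qquad\text{for all }z,i.\tag{6}$$

1\. (A partition exists) Let $S_\sigma=0$. Take $u_j=\frac47$ if $\sigma_j=1$, and $u_j=\frac4{27}$ otherwise. The slope of $\varphi_j$ is $30(g(j)-\eta)$, so by (5) the interval $\varphi_j(J(u_j))$ has length at most $4g(j)\le2\Lambda$. For $\sigma_j=1$ its left end is $y^\sigma(j)-\Lambda-\eta$. For $\sigma_j=-1$ its right end is $y^\sigma(j)+\Lambda+\eta$. Hence, for all $z$,

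$$\varphi_z(J(u_z))\subseteq[y^\sigma(z)-\Lambda-\eta,\ y^\sigma(z)+\Lambda+\eta].$$

By part 1 of Lemma 3, in any solution of (6) the pair $(\tilde p,\tilde q)$ solves the homogeneous system of $y^\sigma$ at level $\Lambda+\eta$. So $\tilde p=\tilde q=0$, and then all $p_z,q_z$ vanish.

Thus (6) has only the zero solution. By Lemma 1, the same holds for the true system when $\zeta$ is small and the level is small and positive. Therefore $\overline f>0$.

2\. (No partition exists) Given an instance, put $\sigma_j=1$ if $u_j\ge\frac13$, and $\sigma_j=-1$ otherwise. Fix $(\tilde p,\tilde q)=(p_\sigma,q_\sigma)$.

Let $e_j:=\eta/(30(g(j)-\eta))\le\frac1{270}$. If $\sigma_j=1$, then $J(u_j)\supseteq[\frac16,\frac15]$ and $\varphi_j^{-1}(R_\sigma(j))=\frac16+e_j$. If $\sigma_j=-1$, then $J(u_j)\supseteq[\frac1{11},\frac1{10}]$ and $\varphi_j^{-1}(R_\sigma(j))=\frac1{10}-e_j$. At the exact nodes, $R_\sigma$ has error at most $\Lambda$. So every $\varphi_z^{-1}(R_\sigma(z))$ lies in $J(u_z)$ at distance at least $2^{-\operatorname{poly}(L)}$ from its ends. By part 2 of Lemma 3, system (6) has a solution with all $q_z(s_i)\ge2^{-\operatorname{poly}(L)}$.

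With $\tilde p,\tilde q$ fixed, the equations in (6) form a square system with one $4\times4$ block for each $z$. The blocks are nonsingular by Lemma 3. Their inverses are bounded by $2^{\operatorname{poly}(L)}$, since $u$ ranges over a fixed compact interval and the maps $\varphi_z$ have polynomial size.

For small $\zeta$, the true interpolation equations therefore have a solution within $O(\zeta)$ of this one, and its denominator is positive at all nodes. Every instance is interpolated exactly, so $\overline f=0$. □

Both reductions use numbers with polynomially many digits, and we do not claim strong NP-hardness. For $n=1$, positivity at the nodes is the same as positivity on $[t_1,t_N]$, so in that case Theorem 1 holds under either convention.

## 4 Constant denominators

Call $U\in\mathbb Q^{N\times d}$, $N>d\ge1$, a *Haar matrix* if all its $d\times d$ minors are positive, with rows taken in their natural order. In this section

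$$f(y):=\min_x\|y-Ux\|_\infty.$$

Problem (2) with $n=0$ is the case of a Vandermonde matrix with $d=m+1$. The excluded case $N=m+1$ is trivial, as then $f=0$.

Write $D(I)$ for the minor on the rows $I$, and put $D(I)=0$ if $|I|<d$. A *reference* is a set $X=\{x_0<\dots<x_d\}$ of row indices. Up to a factor, the only linear dependence among its rows is

$$\sum_l(-1)^lD(X\setminus x_l)\,U_{x_l}=0.$$

The classical formula of de la Vallée Poussin [1] reads

$$f(y)=\max_X\frac{\big|\sum_l(-1)^lD(X\setminus x_l)\,y_{x_l}\big|}{\sum_lD(X\setminus x_l)}.$$

The idea is to record, with each point of a reference, its position in that reference. A *cell* is a pair $(l,i)$ with $0\le l\le d$ and $l+1\le i\le N-d+l$. Let $e^X$ be the vector with entry $D(X\setminus x_l)$ in each cell $(l,x_l)$ and zero in all other cells. Put

$$\mathcal P:=\operatorname{conv}\{e^X/\|e^X\|_1:\ X\text{ a reference}\}.$$

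Maximizing the classical formula over $y\in\boldsymbol y$ gives

$$\overline f=\max_{\theta=\pm1}\ \max_{\mu\in\mathcal P}\ \sum_{l,i}\big(r_i+\theta(-1)^ly_i^c\big)\mu_{l,i}.\tag{7}$$

We solve the separation problem for $\mathcal P$ by a greedy decomposition along a chain. This plan is modelled on submodular minimization by the ellipsoid method [5, 9]. The valid inequalities come from the next lemma. It is a form of the Temperley–Lieb expansion of products of minors [11], which was applied to partial sums of Plücker relations in [12]. We give a direct proof.

**Lemma 4.** *Let $X$ be a reference and $Z$ a set of $d-1$ row indices. For $i\in X$ put*

$$\operatorname{lev}(i):=|X\cap[1,i)|-|Z\cap[1,i)|,\qquad v^Z_i:=D(X\setminus i)\,D(Z\cup i).$$

*Then $v^Z$ is a nonnegative combination of incidence vectors of pairs $\{i,j\}\subseteq X\setminus Z$ with $i<j$ and $\operatorname{lev}(j)=\operatorname{lev}(i)+1$.*

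*Proof.* We use induction on $|Z\setminus X|$. If $Z\subseteq X$, then $X\setminus Z=\{i<j\}$. These points have levels $0$ and $1$, and both nonzero entries of $v^Z$ equal $D(Z\cup i)D(Z\cup j)$.

Otherwise choose $z\in Z\setminus X$ and put $W:=Z\setminus z$. Place $1,\dots,N$ on a circle, and let $a,b$ be the nearest elements of $X\setminus Z$ on the two sides of $z$. Denoting unions by juxtaposition, we have for every $i\in X$

$$D(Wzi)D(Wab)=D(Wai)D(Wzb)+D(Wbi)D(Wza).$$

This is immediate for $i\in W\cup\{a,b\}$. For other $i$, the points $a,z,b,i$ are in cyclic order, and it is the three-term Plücker relation. So $v^Z$ is a positive combination of $v^{Wa}$ and $v^{Wb}$, to which the induction hypothesis applies.

In the linear order, either all or none of the elements of $X\setminus Wa$ lie between $a$ and $z$. Replacing $z$ by $a$ therefore changes their levels by a common constant. Hence every pair allowed for $Wa$ is allowed for $Z$, and likewise for $Wb$. □

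Given $Z$, assign to the cell $(l,i)$ the level $\operatorname{lev}(l,i):=l-|Z\cap[1,i)|$. For an integer $s$, let $\Gamma$ consist of

- the cells of level $0$ with $i\le s$,
- the cells of level $1$ with $i\le s+1$,
- all cells of level at least $2$.

Define the linear form

$$\Psi_{Z,s}(\mu):=\sum_{(l,i)\in\Gamma}(-1)^{\operatorname{lev}(l,i)}D(Z\cup i)\,\mu_{l,i}.$$

**Lemma 5.** *For every reference $X$ we have $\Psi_{Z,s}(e^X)\ge0$. Equality holds if $\Gamma$ contains all cells $(l,x_l)$ with $x_l\notin Z$.*

*Proof.* Identify $x_l$ with the cell $(l,x_l)$, which has the same level, and decompose $v^Z$ by Lemma 4. Each pair $i<j$ has one member of even level and one of odd level. It contributes zero if both belong to $\Gamma$, which proves the second claim.

For the first, it suffices to show that if the odd member is in $\Gamma$, then so is the even one. This is clear when the even member has level at least $2$. The only other possibility is $\operatorname{lev}(i)=0$, $\operatorname{lev}(j)=1$ and $j\le s+1$. Then $i\le s$, as required. □

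**Theorem 3.** *For a Haar matrix $U$ and a rational box $\boldsymbol y$, the value $\overline f$ and an instance attaining it can be computed in polynomial time. In particular, this holds for (2) with $n=0$ and arbitrary $m$.*

*Proof.* The vertices of $\mathcal P$ have polynomial size. Over such a polytope, exact linear optimization takes polynomial time if exact separation does [5, Theorem 6.4.9]. So let a rational vector $\mu$ be given. We first test the conditions

$$\mu\ge0,\qquad\sum_{l,i}\mu_{l,i}=1,\qquad\sum_{l,i}(-1)^l\mu_{l,i}U_i=0,\tag{8}$$

which hold on $\mathcal P$. Assume that $\mu$ satisfies them.

1\. (The procedure) Start with $\rho:=\mu$ and $X:=\{1,\dots,d+1\}$. Call a position $l$ *final* if $x_l=N-d+l$. While position $0$ is not final, repeat the following steps.

- Subtract from $\rho$ the largest multiple of $e^X$ that keeps $\rho_{l,x_l}\ge0$ for all non-final $l$.
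- Let $k$ be the largest non-final position with $\rho_{k,x_k}=0$.
- If $x_k+1\notin X$, increase $x_k$ by one. Otherwise stop with a *collision*.

Throughout, $\rho_{l,i}=0$ for $i<x_l$ and $\rho_{l,i}=\mu_{l,i}$ for $i>x_l$. Also $\rho_{l,x_l}\ge0$ for non-final $l$, so all multipliers are nonnegative.

There are at most $(d+1)N$ rounds. The equations $\rho_{k,x_k}=0$, one from each round, form a nonsingular triangular system for the multipliers. Its entries have polynomial size, and hence so do all numbers that occur.

2\. (No collision) At the end, $X=\{N-d,\dots,N\}$ and $\rho$ is supported on the cells of $X$. It still satisfies the last equation in (8), so it is a multiple of $e^X$. Nothing has been subtracted from the cell $(0,N-d)$, so this multiple is nonnegative. Thus $\mu$ is a nonnegative combination of vectors $e^X$, and $\mu\in\mathcal P$.

3\. (Collision) Put $s:=x_k$ and $Z:=X\setminus\{x_k,x_{k+1}\}$. Since $x_{k+1}=s+1$, position $k+1$ is not final. The choice of $k$ gives $\rho_{k+1,s+1}>0$.

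Consider a cell $(l,i)$ with $i\le x_l$ and $i\notin Z$. If $l\le k$, its level is at least $0$ and $i\le s$. If $l=k+1$, its level is at least $1$ and $i\le s+1$. If $l\ge k+2$, its level is at least $2$. So the cell belongs to $\Gamma$. By Lemma 5, $\Psi_{Z,s}$ vanishes on every vector subtracted so far.

Now consider a cell with $i\ge x_l$ and $i\notin Z$. If $l<k$, its level is negative. If $l=k$, its level is at most $0$ and $i\ge s$. If $l\ge k+1$, its level is at most $1$ and $i\ge s+1$, with $i=s+1$ possible only for $l=k+1$. So among these cells only $(k,s)$ and $(k+1,s+1)$ belong to $\Gamma$. Since $\rho_{k,s}=0$,

$$\Psi_{Z,s}(\mu)=\Psi_{Z,s}(\rho)=-D(Z\cup\{s+1\})\,\rho_{k+1,s+1}<0.$$

By Lemma 5, this separates $\mu$ from $\mathcal P$.

Hence (7) can be solved in polynomial time. Applied to an optimal $\mu$, the procedure writes it as a convex combination of normalized vectors $e^X$, each of which is optimal. For such an $X$ and the optimal $\theta$, any instance with $y_{x_l}=y^c_{x_l}+\theta(-1)^lr_{x_l}$ for all $l$ attains $\overline f$. □

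Note that linearity of the model alone is not enough. Let $\mathcal Z_1,\mathcal Z_2$ be the images of cubes $[-1,1]^{N_1}$, $[-1,1]^{N_2}$ under matrices $G_1,G_2$, and let the columns of $U$ span the kernel of $G=(G_1\ G_2)$. Take radius $2$ on the first block of coordinates and $0$ on the second. Then $\overline f\le1$ means $Gy^c+2\mathcal Z_1\subseteq\mathcal Z_1+\mathcal Z_2$, that is, $Gy^c+\mathcal Z_1\subseteq\mathcal Z_2$. This is zonotope containment, which is coNP-complete [8].

## 5 Tolerances of measurements

We turn to the inverse problem of [6]. Let nominal values $y^c$, tolerance rates $r\ge0$ and a bound $F\ge f(y^c)$ be given. The maximal upper tolerance is

$$\delta^*:=\sup\{\delta\ge0:\ f(y)\le F\text{ for all }y\in[y^c-\delta r,\ y^c+\delta r]\}.$$

The function $f$ is 1-Lipschitz in the maximum norm, so a finite $\delta^*$ is itself admissible.

**Corollary 1.** *For $n=0$, and for Haar matrices in general, $\delta^*$ is computable in polynomial time. For every fixed $n\ge1$, with the numerator degree part of the input, it is NP-hard to decide whether $\delta^*<1$.*

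*Proof.* In the Haar case, (7) describes the admissible $\delta$ by finitely many linear inequalities of polynomial size. So $\delta^*$ is infinite if $r=0$, and otherwise it is a rational number of polynomial size. Theorem 3 tests admissibility of any given $\delta$. Bisection followed by continued fraction rounding finds $\delta^*$ exactly.

For $n\ge1$, use the data from Theorem 1. The midpoint instance is covered by part 1 of Lemma 2 with $\sigma=(1,\dots,1)$, so the proof of Theorem 1 gives $f(y^c)\le F$. Finally, $\delta^*<1$ holds exactly when $\overline f>F$. □

**Example 1.** We fit a straight line at the nodes $1,2,3,4$ to the data $0$, $[-1,1]$, $[-1,1]$, $0$. The references $123$, $124$, $134$, $234$ have the normalized weights

$$\tfrac14(1,2,1),\qquad\tfrac16(2,3,1),\qquad\tfrac16(1,3,2),\qquad\tfrac14(1,2,1).$$

In (7) they give $\frac34,\frac12,\frac12,\frac34$. So $\overline f=\frac34$, attained at $y=(0,1,-1,0)$, while the enclosure has $f^+=1$. For the bound $F=1$, the maximal tolerance of the two inner measurements is $\frac43$. Treating the two occurrences of each measurement as independent certifies only the tolerance $1$.
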